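\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\etwo}{\mathbf{e}_2}
\newcommand{\leD}{\preceq_{\D}}
\newcommand{\Neg}{\mathcal{N}}
\newcommand{\Bat}{\mathcal{B}}
\newcommand{\Sym}{\mathfrak{S}_n}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Wild}{Wild}
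\setlist[enumerate]{label=\textup{(\roman*)}}

\title{\textbf{On Normal Forms and Knots for Involutive Negations of Hyperbolic-Valued Probability Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Trillas, every continuous involutive negation of $[0,1]$ is conjugate to $t\mapsto 1-t$. We ask the same question for continuous involutive negators of probability distributions on $n$ outcomes, with conjugacy taken by homeomorphisms that preserve the order among the entries. For real distributions we prove that every such negator is conjugate to Batyrshin's. For hyperbolic-valued distributions of total mass $1$ we prove that there are exactly two types, direct and crossed. The direct negators form one conjugacy class and fix only the uniform distribution. The crossed negators have connected fixed sets of dimension at least $n-1$. They form one class for $n=2$ and continuum many for every $n\ge3$, even among Lipschitz negators that commute with relabelling of the outcomes. For $n=3$ the fixed set can be a knotted disc, and under a local tameness assumption the group of this knot is the only obstruction to the normal form. We also determine when the conjugacy can always be chosen to commute with relabelling.
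\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2020:} 60A05; 03B52; 06F25; 57S17; 57K45.

\section{Introduction}

The law of double negation strongly restricts a negation of truth values. Trillas \cite{Trillas} showed that every decreasing involution of $[0,1]$ has the form $t\mapsto\varphi^{-1}(1-\varphi(t))$, where $\varphi$ is an increasing homeomorphism. Up to a change of scale there is therefore only one. Representation theorems of the same kind are known for intuitionistic and $n$-dimensional fuzzy truth values \cite{DCK,BMR}.

Negation of finite probability distributions goes back to Yager \cite{Yager}. Batyrshin et al.\ \cite{Generating} defined a negation as a self-map of the probability simplex that reverses the order among the entries. Negators that compute each new entry from the old entry alone are now well understood \cite{Batyrshin,BV}, but they are not involutive for three or more outcomes. Batyrshin \cite{Batyrshin} found a continuous involutive negator by using the largest and smallest entries of the distribution.

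Probabilities with values in the hyperbolic numbers were introduced in \cite{Alpay}, and their negation was developed by Bory-Reyes, Molina-Fernandez and Sigarreta-Almira \cite{BMS}. Since hyperbolic numbers are only partially ordered, the negation axiom says nothing about incomparable entries. Two findings of \cite{BMS} are the starting point of this paper: a hyperbolic negator can fix a non-uniform distribution, and involutive hyperbolic negators exist. Molina, Bory-Reyes and Sigarreta \cite[Theorem 4.1]{MBS} then characterized the fixed sets of arbitrary negators. In a given mass stratum, these are the sets that contain the uniform distribution and consist of distributions whose distinct entries are incomparable. They also gave a continuous negator whose fixed set is a point together with a disjoint arc. These works do not ask how many essentially different involutive negators there are, and we have not found this question treated even for real distributions.

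Our aim is to decide whether Trillas's theorem holds for probability distributions. Call a negator \emph{strong} if it is continuous and involutive. Call two negators \emph{conjugate} if they differ by a homeomorphism of the space of distributions that preserves the order among the entries in both directions.

In the real case the answer is positive for every $n$: each strong negator is conjugate to Batyrshin's. In the hyperbolic case of total mass $1$, we first show that a strong negator is \emph{direct} or \emph{crossed}. A direct negator reverses the ranking within each idempotent component. A crossed one gives each component the reversed ranking of the other. The direct negators again form one conjugacy class, and they fix only the uniform distribution. A crossed negator has a connected fixed set of dimension at least $n-1$. The crossed negators form one class for $n=2$, but \emph{continuum many classes for every $n\ge3$}.

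The failure has a concrete cause. For $n=3$ the distributions of mass $1$ form a four-dimensional ball, and those equal to their own negation can form a knotted disc in it. We prove that a crossed strong negator on three outcomes has the normal form if and only if it satisfies a local tameness condition and the complement of its fixed set has abelian fundamental group. Finally, we require negators and conjugacies to commute with relabelling of the outcomes. The normal form then holds for all negators of a given type exactly when $n\le3$ in the real case and $n=2$ in the hyperbolic case.

The topological ingredients are classical. The knots come from the counterexamples to the generalized Smith conjecture of Giffen, Gordon, Sumners and Pao \cite{Giffen,Gordon,Sumners,Pao}. We also use Bing's wild involution \cite{Bing52} and the unknotting theorems of Waldhausen \cite{Waldhausen} and of Freedman and Conway--Powell \cite{Freedman,CP}. What is new is the reduction of the negation axiom to a problem about involutions of balls, and the results on negators that follow from it.

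Section~\ref{sec:prelim} fixes the definitions and introduces coordinates in which Batyrshin's negator is linear. Section~\ref{sec:types} proves the dichotomy and describes the fixed sets. Section~\ref{sec:normal} gives a criterion for the normal form and derives the positive results. Section~\ref{sec:knots} constructs the knotted negators and treats three outcomes and relabelling.

\section{Strong negators of probability distributions}\label{sec:prelim}

This section recalls the setting of \cite{BMS} and decomposes the space of distributions according to the rankings of the entries. Throughout, $n\ge2$.

\subsection{Hyperbolic-valued distributions and negators}

A hyperbolic number is written $z=z^{(1)}\eone+z^{(2)}\etwo$ in the idempotent basis, with $\eone+\etwo=1$. We write $z\leD z'$ if $z^{(\ell)}\le z'^{(\ell)}$ for $\ell=1,2$. A hyperbolic-valued distribution is a tuple $P=(p_1,\dots,p_n)$ with $0\leD p_j$ and total mass $1$, $\eone$ or $\etwo$.

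Let $\Delta_n$ be the real probability simplex. The distributions of mass $1$ form $\Delta_n\times\Delta_n$, where $(x,y)$ has entries $p_j=x_j\eone+y_j\etwo$. Those of mass $\eone$ or $\etwo$ form two copies of $\Delta_n$ with the usual order on the entries. Hyperbolic negators preserve the mass, so these strata can be studied separately. We let $X$ denote either $\Delta_n$ (the \emph{real case}) or $\Delta_n\times\Delta_n$ (the \emph{hyperbolic case}).

\begin{definition}
A map $\Neg:X\to X$ is a \emph{negator} if, for all $P,i,j$,
\[
p_i\leD p_j\quad\Longrightarrow\quad \Neg(P)_j\leD\Neg(P)_i .
\]
It is \emph{strong} if it is continuous and $\Neg^2=\mathrm{id}$. An \emph{automorphism} is a homeomorphism $h:X\to X$ such that
\[
p_i\leD p_j\quad\Longleftrightarrow\quad h(P)_i\leD h(P)_j .
\]
Negators $\Neg$ and $\Neg'$ are \emph{conjugate} if $h\Neg=\Neg'h$ for some automorphism $h$. A map is \emph{symmetric} if it commutes with the group $\Sym$ of permutations of the outcomes.
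\end{definition}

As for negators, each entry of $h(P)$ may depend on the whole of $P$. We write $\Fix\Neg$ for the set of fixed points.

\begin{example}
Put $m(x)=\max_jx_j+\min_jx_j$. Batyrshin's negator \cite[Theorem 9]{Batyrshin} is
\[
\Bat(x)_j=\frac{m(x)-x_j}{n\,m(x)-1},\qquad x\in\Delta_n .
\]
It is strong and symmetric. It gives two strong symmetric negators in the hyperbolic case,
\[
\Bat^{\parallel}(x,y)=(\Bat x,\Bat y),\qquad \Bat^{\times}(x,y)=(\Bat y,\Bat x).
\]
\end{example}

\begin{remark}
A decreasing involution of $[0,1]$ is automatically continuous. For distributions, continuity has to be assumed. The level-reversing involution of \cite{BMS} rearranges any distribution with distinct entries, but sends $(1,0,\dots,0)$ to $(0,\frac1{n-1},\dots,\frac1{n-1})$. It is therefore discontinuous for $n\ge3$.
\end{remark}

\subsection{Linearizing coordinates and cells}

Let $u=(1/n,\dots,1/n)$, and consider the centrally symmetric polytope
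\[
Z=\Bigl\{v\in\R^n\ \Big|\ \sum_jv_j=0,\ \ \max_jv_j-\min_jv_j\le1\Bigr\}.
\]

\begin{proposition}
The map $\theta(x)=(x-u)/m(x)$ is a symmetric bi-Lipschitz homeomorphism from $\Delta_n$ onto $Z$. It preserves the ranking of the entries, and $\theta(\Bat x)=-\theta(x)$.
\end{proposition}

\begin{proof}
Clearly $\theta$ is symmetric, preserves rankings and takes values in $Z$. For $v\in Z$ we have $m(v)<1$. Put $s=2/(n(1-m(v)))$ and $x=u+sv$. Then
\[
\min_jx_j=\frac{1-\max_jv_j+\min_jv_j}{n(1-m(v))}\ge0,\qquad m(x)=\frac2n+s\,m(v)=s,
\]
so $x\in\Delta_n$ and $\theta(x)=v$. Conversely, $\theta(x)=v$ gives $m(x)=2/n+m(x)m(v)$, which forces $m(x)=s$. Thus $\theta$ is bijective. Both $\theta$ and its inverse are Lipschitz, since their denominators are bounded away from zero. Finally,
\[
\Bat x-u=\frac{u-x}{n\,m(x)-1},\qquad m(\Bat x)=\frac{m(x)}{n\,m(x)-1},
\]
and the quotient of these expressions is $-\theta(x)$.
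\end{proof}

From now on we use $\theta$ to identify $X$ with $Z$ or $Z\times Z$, and we write $P=v$ or $P=(v,w)$. The uniform distribution becomes $0$. The negators $\Bat$ and $\Bat^{\parallel}$ become $J$, and $\Bat^\times$ becomes $K$, where
\[
J(P)=-P,\qquad K(v,w)=(-w,-v).
\]
The boundary $\partial X$ is taken in the linear span of $X$. Every homeomorphism of $X$ preserves it.

\begin{definition}
A \emph{face} is a non-empty subset of the span of $X$ obtained by prescribing the signs ($+$, $0$ or $-$) of all $v_j-v_i$ and, in the hyperbolic case, of all $w_j-w_i$. The \emph{cells} of $X$ are $\{0\}$ and the sets $\overline F\cap X$ and $\overline F\cap\partial X$, where $F\ne\{0\}$ is a face.
\end{definition}

Each $\overline F$ is a pointed convex cone. Hence $\overline F\cap X$ is a convex polytope, and $\overline F\cap\partial X$ projects radially onto a convex cross-section of $\overline F$. The cells are thus closed balls, and they form a regular cell decomposition of $X$. A homeomorphism that preserves every cell is an automorphism.

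A permutation $\sigma\in\Sym$ that preserves a cell preserves the sets of tied indices in each component. It therefore \emph{fixes that cell pointwise}. In particular, $\Sym$ permutes the top-dimensional cells freely.

\begin{definition}
An involution of a closed ball, possibly the identity, is \emph{linear} if it is topologically conjugate to an orthogonal involution of a Euclidean ball. A strong negator is \emph{tame} if it is locally linear on every cell that it preserves. This means that each fixed point has an invariant neighbourhood in the cell on which the negator is topologically conjugate to a linear involution of a Euclidean space or half-space.
\end{definition}

An affine involution of a convex polytope is linear, by radial projection from the barycentre. So if $L\in\{J,K\}$ and $\sigma L$ preserves a cell, then $\sigma L$ is linear on that cell. For a cell in $\partial X$, apply this to an invariant cross-section.

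\section{Direct and crossed negators}\label{sec:types}

In the real case an automorphism preserves all rankings by definition. In the hyperbolic case it is only assumed to preserve the partial order, and we now show that it nevertheless respects the two rankings. The statement is analogous to the familiar fact that causal automorphisms of the Minkowski plane preserve or exchange its two null directions. Here, however, the map acts on whole tuples of points.

\begin{theorem}\label{thm:types}
In the hyperbolic case, an automorphism either preserves every cell or permutes the cells as $(v,w)\mapsto(w,v)$ does. Consequently, a strong negator permutes the cells either as $J$ does or as $K$ does.
\end{theorem}

\begin{proof}
Let $h$ be an automorphism and fix $i\ne j$. For $a,b\in\{+,0,-\}$, let $S^{ab}$ be the set of $P\in X$ for which $v_j-v_i$ has sign $a$ and $w_j-w_i$ has sign $b$. These nine sets are non-empty and convex. Their closures are obtained by weakening the strict inequalities.

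The map $h$ preserves $\{p_i\leD p_j\}$ and $\{p_j\leD p_i\}$. It therefore preserves their intersection $S^{00}$ and their interiors relative to $X$, which are $S^{++}$ and $S^{--}$. It follows that $h$ preserves each of
\[
S^{+0}\cup S^{0+},\qquad S^{-0}\cup S^{0-},\qquad S^{+-}\cup S^{-+}.
\]
In each union the two displayed pieces are the connected components. Moreover,
\[
\overline{S^{+-}}=S^{+-}\cup S^{+0}\cup S^{0-}\cup S^{00},\qquad
\overline{S^{-+}}=S^{-+}\cup S^{0+}\cup S^{-0}\cup S^{00}.
\]
Hence, if $h$ preserves $S^{+-}$, it preserves all nine sets. Otherwise $h(S^{ab})=S^{ba}$ for all $a,b$, and we call the pair $\{i,j\}$ exchanged.

Let $i,j,k$ be distinct, and choose $P=(v,0)$ with $v_i<v_j=v_k$. Since $p_j=p_k$, we have $h(P)_j=h(P)_k$. The differences $h(P)_j-h(P)_i$ and $h(P)_k-h(P)_i$ therefore have the same signs, which are $(+,0)$ or $(0,+)$. Thus $\{i,j\}$ is exchanged if and only if $\{i,k\}$ is. It follows that either no pair is exchanged or all pairs are. Since $h$ also preserves $\partial X$, the first assertion follows.

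If $\Neg$ is strong, then $\Neg^{-1}=\Neg$ is also a negator, so $J\Neg$ is an automorphism. This gives the second assertion.
\end{proof}

\begin{definition}
In the hyperbolic case, a strong negator is \emph{direct} if it permutes the cells as $J$ does, and \emph{crossed} if it permutes them as $K$ does. Its \emph{model} is $J$ or $K$, respectively. A real strong negator always permutes the cells as $J$ does, and its model is $J$.
\end{definition}

A first consequence is that involutivity follows from the weaker requirement that repeated negation returns every distribution to itself.

\begin{corollary}
Let $\Neg$ be a continuous negator of $X$ for which every point is periodic. Then $\Neg$ is involutive.
\end{corollary}

\begin{proof}
The map $\Neg$ is bijective, hence a homeomorphism. A pointwise periodic homeomorphism of a connected manifold is periodic \cite{Montgomery}. Applying this to the interior of $X$ gives $\Neg^r=\mathrm{id}$ for some $r\ge1$. Odd powers of $\Neg$ are negators and the identity is not, so $r$ is even. Thus $\Neg^{-1}=\Neg^{r-1}$ is a negator, and $J\Neg$ is an automorphism. Hence $\Neg$ permutes the cells as $J$ or $K$ does, and $\Neg^2$ preserves every cell.

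In particular, $\Neg^2$ fixes the $0$-cells. Suppose that it is the identity on the boundary of a $d$-cell $e$. Identify $e$ with the unit ball and extend $\Neg^2|_e$ by the identity to $\R^d$. A periodic homeomorphism of a connected manifold that fixes a non-empty open set is the identity \cite{Newman}. So $\Neg^2|_e=\mathrm{id}$, and induction on $d$ finishes the proof.
\end{proof}

The two types have very different fixed sets. We use \v Cech cohomology with coefficients in $\Z/2$ and the following case of Smith's theorem \cite[Theorem III.7.9]{Bredon}: if a compact pair with an involution has zero relative cohomology, then so does the pair of fixed sets.

\begin{theorem}\label{thm:fixed}
Let $\Neg$ be a strong negator in the hyperbolic case.
\begin{enumerate}
\item If $\Neg$ is direct, its only fixed point is the uniform distribution.
\item If $\Neg$ is crossed, then $\Fix\Neg$ has the cohomology of a point and $\Fix\Neg\cap\partial X$ has the cohomology of $S^{n-2}$. In particular, $\Fix\Neg$ is connected and has covering dimension at least $n-1$.
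\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) holds because $F$ and $-F$ are disjoint for every face $F\neq\{0\}$.

For (ii), Smith's theorem applied to $(X,\{0\})$ shows that $\Fix\Neg$ is acyclic. Next we use the standard averaging map
\[
f(P)=P+K\Neg(P),\qquad P\in\partial X,
\]
which satisfies $f\Neg=Kf$. The points $P$ and $K\Neg(P)$ lie in the same face, which is a convex cone not containing $0$. Hence $P+tK\Neg(P)\ne0$ for $0\le t\le1$. Projecting $f$ radially to $\partial X$ gives a map $g:\partial X\to\partial X$ that is homotopic to the identity and satisfies $g\Neg=Kg$.

The mapping cylinder of $g$ carries an involution and has zero cohomology relative to its source. Its fixed set is the mapping cylinder of the restriction
\[
g:\Fix\Neg\cap\partial X\longrightarrow\Fix K\cap\partial X\cong S^{n-2}.
\]
By Smith's theorem, this restriction is a cohomology isomorphism. The exact sequence of the pair now gives $\check H^{n-1}(\Fix\Neg,\Fix\Neg\cap\partial X)\ne0$, which implies the dimension bound.
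\end{proof}

In particular, a direct negator is never conjugate to a crossed one.

\section{Normal forms under conjugacy}\label{sec:normal}

Since a strong negator permutes the cells as its model does, a conjugacy can be built one cell at a time. An obstruction can arise only on a cell that is mapped to itself. We treat ordinary and symmetric conjugacy together.

\begin{theorem}\label{thm:criterion}
Let $\Gamma$ be the trivial group or $\Sym$. Let $\Neg$ be a strong negator that commutes with $\Gamma$, and let $L$ be its model. The following are equivalent.
\begin{enumerate}
\item There is an automorphism $h$, commuting with $\Gamma$, such that $h\Neg=Lh$.
\item Whenever $\sigma\in\Gamma$ and $\sigma\Neg$ preserves a cell $e$, the restriction $\sigma\Neg|_e$ is a linear involution.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). The map $h$ sends cells to cells, by Theorem~\ref{thm:types} in the hyperbolic case. It conjugates $\sigma\Neg|_e$ to $\sigma L|_{h(e)}$, which is linear.

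Assume (ii). The group $G=\Gamma\times\{1,t\}$ acts on $X$ in two ways, with $t$ acting as $\Neg$ in the first and as $L$ in the second. Both actions induce the same permutations of the cells. We construct a homeomorphism $h$ that preserves every cell and carries the first action to the second. On the $0$-cells it is the identity.

Suppose that $h$ is defined on the $(d-1)$-skeleton, and choose one $d$-cell $e$ from each $G$-orbit. Elements of $\Gamma$ that preserve $e$ act trivially on it. Hence the stabilizer of $e$ either acts trivially in both actions, or acts through the single involution $\sigma\Neg|_e$ in the first and $\sigma L|_e$ in the second. By (ii), there are homeomorphisms $a,b:e\to D^d$ that make the first and the second action of the stabilizer orthogonal, respectively.

The map $\beta=bha^{-1}:S^{d-1}\to S^{d-1}$ intertwines these orthogonal actions. So does its radial extension $\widehat\beta(r\xi)=r\beta(\xi)$. Define $h=b^{-1}\widehat\beta a$ on $e$. This homeomorphism extends $h|_{\partial e}$ and is equivariant for the stabilizer. It therefore extends uniquely and equivariantly to the orbit of $e$, which completes the induction. The resulting $h$ preserves every cell, so it is an automorphism.
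\end{proof}

The analogue of Trillas's theorem follows in three cases. We use the fact that every involution of a ball of dimension at most $2$ is linear. This is elementary for an interval, and is the theorem of Brouwer, Ker\'ekj\'art\'o and Eilenberg for a disc \cite{CK}.

\begin{corollary}\label{cor:trillas}
\leavevmode
\begin{enumerate}
\item For every $n$, every real strong negator is conjugate to $\Bat$.
\item For every $n$, every direct strong negator is conjugate to $\Bat^{\parallel}$.
\item For $n=2$, every crossed strong negator is conjugate to $\Bat^\times$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\Gamma$ trivial in Theorem~\ref{thm:criterion}. In (i) and (ii) the only invariant cell is $\{0\}$. In (iii) all cells have dimension at most $2$.
\end{proof}

\begin{example}
Suppose that a crossed strong negator has the separated form $\Neg(v,w)=(f(w),g(v))$. Then $g=f^{-1}$, and $f$ reverses rankings. Hence $h(v,w)=(v,-f(w))$ is an automorphism, and
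\[
h\Neg(v,w)=(f(w),-v)=Kh(v,w).
\]
So the normal form holds for every $n$. Any counterexample must have an output component that depends on both input components.
\end{example}

\section{Knotted negators}\label{sec:knots}

We now show that the restriction $n=2$ in Corollary~\ref{cor:trillas}(iii) is necessary. The first step is to put some known non-linear involutions of spheres into a compactly supported form. Let $B$ be the closed unit ball of $\R^k\times\R^c$, and let $R(\xi,\eta)=(\xi,-\eta)$.

\begin{proposition}\label{prop:exotic}
In each of the following cases there is an involution $\tau$ of $\R^k\times\R^c$, equal to $R$ outside a compact subset of $\inter B$, with the stated properties.
\begin{enumerate}
\item If $(k,c)=(2,2)$, then $\tau$ is smooth, $B\cap\Fix\tau$ is a disc, and the commutator subgroup of $\pi_1(B\setminus\Fix\tau)$ is the quaternion group $Q_8$.
\item If $k\ge3$ and $c\ge2$, then $\tau$ is smooth, and $B\cap\Fix\tau$ is obtained by removing an open ball from a closed $k$-manifold $\Sigma$ with $\pi_1(\Sigma)\ne1$.
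\item If $(k,c)=(2,1)$, then a component of $B\setminus\Fix\tau$ has non-abelian fundamental group.
\end{enumerate}
\end{proposition}

\begin{proof}
We first obtain involutions of $S^{k+c}$.

For (i), the double cover of $S^4$ branched along the $3$-twist-spun trefoil is diffeomorphic to $S^4$; see \cite{Gordon,Pao} and \cite[\S16.3]{Hillman}. Its deck involution is smooth and fixes a $2$-sphere. The complement of this sphere fibres over the circle with the same fibre as the complement of the twist-spun knot. By \cite{Zeeman}, that fibre is the punctured $3$-fold cyclic branched cover of the trefoil. Its fundamental group is $Q_8$, and this is the commutator subgroup of the knot group.

For (ii), we recall a standard construction. Let $M$ be a compact contractible smooth $4$-manifold with $\pi_1(\partial M)\ne1$ \cite{Mazur}. Put $W=M$ if $k=3$. If $k>3$, choose a $3$-ball $C\subset\partial M$ and put
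\[
W=(M\times S^{k-3})\cup_{C\times S^{k-3}}(C\times D^{k-2}).
\]
Since $M$ deformation retracts onto $C$, the $(k+1)$-manifold $W$ is contractible. By van Kampen's theorem, $\Sigma=\partial W$ has fundamental group $\pi_1(\partial M)$. The manifold $W\times D^c$, with corners rounded equivariantly, is contractible and has dimension at least $6$. Its boundary $(W\times S^{c-1})\cup(\Sigma\times D^c)$ is simply connected, again by van Kampen's theorem. It is therefore a smooth ball \cite[\S9]{Milnor}. The involution $\mathrm{id}\times(-1)$ of its boundary sphere has fixed set $\Sigma$.

For (iii), Bing \cite{Bing52} proved that the double of the solid Alexander horned sphere is $S^3$. Take the involution that exchanges the two halves. The interior of each half has non-abelian fundamental group.

In each case there is a fixed point with a chart in which the involution is $R$. In (i) and (ii) this is Bochner's linearization of smooth actions \cite[Chapter VI]{Bredon}. In (iii), take a flat point of the horned sphere. On a small ball in this chart, compose the chart with an inversion centred at the origin. The composite extends to an identification of $S^{k+c}$ with $\R^{k+c}\cup\{\infty\}$. The extension is a diffeomorphism in (i) and (ii), by the disc theorem \cite{Palais}, and a homeomorphism in (iii), by the generalized Schoenflies theorem \cite{Brown}. Inversions commute with $R$, so the transported involution equals $R$ near $\infty$. Rescaling gives $\tau$. Since $\R^{k+c}\setminus\Fix\tau$ deformation retracts onto $B\setminus\Fix\tau$, the stated properties follow.
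\end{proof}

The negation axiom does not restrict how an involution moves points within a cell. This allows us to insert such maps into a negator.

\begin{proposition}\label{prop:insert}
Let $L\in\{J,K\}$. Let $e$ be a top-dimensional cell, and let $\sigma\in\Sym$ satisfy $\sigma L(e)=e$. Let $T$ be a continuous involution of $e$ that equals $\sigma L$ near $\partial e$. Define
\[
\Neg(\gamma P)=\gamma\sigma T(P)\qquad(P\in e,\ \gamma\in\Sym),
\]
and put $\Neg=L$ elsewhere. Then $\Neg$ is a symmetric strong negator with model $L$, and $\sigma\Neg|_e=T$.
\end{proposition}

\begin{proof}
The permutation $\sigma^2=(\sigma L)^2$ preserves $e$, so $\sigma^2=1$. The cells $\gamma e$ have disjoint interiors, and the formula agrees with $L$ near their boundaries. Thus $\Neg$ is well defined, continuous and symmetric, and $\sigma\Neg|_e=T$. The union of the cells $\gamma e$ is $L$-invariant, and
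\[
\Neg^2(\gamma P)=\gamma\sigma^2T^2(P)=\gamma P .
\]
So $\Neg$ is involutive. Finally, $\Neg(P)$ always lies in the same face as $L(P)$. Hence $\Neg$ is a negator with model $L$.
\end{proof}

In dimension four we also need to know that a knot inside a small ball remains visible in the whole space.

\begin{proposition}\label{prop:retract}
Let $X\subset\R^4$ be a convex body and $\Pi$ a plane. Let $e_1,e_2,\dots\subset X$ be finitely or countably many convex bodies with disjoint interiors, each having an interior point on $\Pi$. Assume that every point outside $\Pi$ has a neighbourhood meeting only finitely many of them. Form $\Theta$ from $\Pi\cap X$ by replacing each $\Pi\cap e_l$ with a properly embedded locally flat disc in $e_l$ that has the same boundary. Then each $e_l\setminus\Theta$ is a retract of $X\setminus\Theta$.
\end{proposition}

\begin{proof}
Let $\alpha:X\setminus\Pi\to S^1$ be the angle around $\Pi$. Its restriction to $\partial e_l\setminus\Pi$ is a homotopy equivalence. By Alexander duality, $e_l\setminus\Theta$ has the homology of a circle, generated by a meridian. Hence the inclusion $\partial e_l\setminus\Pi\subset e_l\setminus\Theta$ induces an isomorphism on integral $H^1$, and $\alpha|_{\partial e_l\setminus\Pi}$ extends over $e_l\setminus\Theta$.

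Use these extensions inside the bodies $e_l$ and use $\alpha$ outside them. The family of bodies is locally finite on $X\setminus\Theta$, because a point of $\Pi\cap X$ outside $\Theta$ is interior to one of them. We thus obtain a continuous map $X\setminus\Theta\to S^1$.

Now fix $l$, and compose this map with a homotopy inverse $S^1\to\partial e_l\setminus\Pi$. The result restricts to a map from $(X\setminus\inter e_l)\setminus\Theta$ to the closed subset $\partial e_l\setminus\Pi$, and on this subset it is homotopic to the identity. Borsuk's homotopy extension theorem deforms it to a retraction. Extend that retraction by the identity on $e_l\setminus\Theta$.
\end{proof}

We can now prove that the normal form fails for crossed negators. It fails even if the conjugating map is allowed to ignore the order.

\begin{theorem}\label{thm:knots}
Let $n\ge3$. There are continuum many symmetric Lipschitz crossed strong negators, no two of which are conjugate by any homeomorphism of $X$. There are also infinitely many such negators, pairwise non-conjugate in the same sense, that are tame and are smooth in the coordinates $\theta$. For $n=3$ the fixed sets of the latter are knotted discs.
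\end{theorem}

\begin{proof}
Put $k=n-1$. The map $K$ is the orthogonal reflection in the $k$-dimensional subspace $\Pi=\{w=-v\}$ of a space of dimension $2k$. It preserves the top-dimensional cell
\[
e=\{(v,w)\in X\mid v_1\ge\dots\ge v_n,\ \ w_1\le\dots\le w_n\}.
\]
Choose an open ball $O_0$ centred on $\Pi$, with closure in $\inter e$. Let $\tau$ be given by Proposition~\ref{prop:exotic} with $c=k$.

Let $B_1,B_2,\dots\subset O_0$ be disjoint closed balls centred on $\Pi$, either finite in number or with radii tending to $0$. In each $B_l$, replace $K$ by a translated and rescaled copy of $\tau$. Proposition~\ref{prop:insert}, with $\sigma=1$, gives a symmetric crossed negator $\Neg$. For a finite family, $\Neg$ is smooth and tame, and its derivative is bounded by $\sup\|D\tau\|$. For an infinite family, $\Neg$ is a uniform limit of these maps. In both cases it is Lipschitz.

Consider first a family of $r\ge1$ balls, so that $K$ is modified in $r\,n!$ balls of $X$. If $k\ge3$, then $\pi_1(\Fix\Neg)$ is the free product of $r\,n!$ copies of $\pi_1(\Sigma)$. If $k=2$, then $\Fix\Neg$ is a disc, and $\pi_1(X\setminus\Fix\Neg)$ is the product of $6r$ copies of $\pi_1(B\setminus\Fix\tau)$ amalgamated along a meridian. Its commutator subgroup is the free product of $6r$ copies of $Q_8$. In both cases Grushko's theorem shows that the group determines $r$. This proves the assertions about tame negators.

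For the first assertion, let $\Wild(\Neg)$ be the set of fixed points in $\inter X$ that have no invariant open neighbourhood on which $\Neg$ is topologically conjugate to a linear involution of $\R^{2k}$. The homeomorphism type of this set is an invariant of topological conjugacy.

Let $\Lambda\subset\Pi\cap O_0$ be non-empty, compact and nowhere dense in $\Pi$. Choose a sequence of distinct points of $(\Pi\cap O_0)\setminus\Lambda$ whose set of accumulation points is $\Lambda$. Centre the balls $B_l$ at these points, and take them small enough to be disjoint from each other and from $\Lambda$. We claim that
\begin{equation}\label{eq:wild}
\Wild(\Neg)=\bigsqcup_{\gamma\in\Sym}\gamma\Lambda .
\end{equation}
Away from the right-hand side, $\Neg$ is smooth and hence locally linear. The points of $\Lambda$ are fixed. Suppose that one of them has a neighbourhood $O$ as in the definition. Then $O$ contains some $B_l$. The set $O\cap\Fix\Neg$ is homeomorphic to a Euclidean space, whose dimension is $k$ because $\inter B_l\cap\Fix\Neg$ is a $k$-manifold.

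If $k\ge3$, collapse $\Fix\Neg\setminus\inter B_l$ to a point. This gives a map $\Fix\Neg\to\Sigma$ whose restriction to $B_l\cap\Fix\Neg$ is surjective on fundamental groups. But this restriction factors through the contractible set $O\cap\Fix\Neg$, which contradicts $\pi_1(\Sigma)\ne1$.

If $k=2$, then $\pi_1(O\setminus\Fix\Neg)\cong\Z$. By Proposition~\ref{prop:retract}, applied to all the balls $\gamma B_l$, the non-abelian group $\pi_1(B_l\setminus\Fix\Neg)$ injects into $\pi_1(X\setminus\Fix\Neg)$. But this injection factors through $\Z$, which is again a contradiction. Together with symmetry, this proves \eqref{eq:wild}.

Finally, let $A\subset\{3,4,\dots\}$ be infinite. Let $\Lambda_A$ consist of a point and a sequence of disjoint planar stars that miss this point and shrink to it, with one star of $a$ legs for each $a\in A$. Since $k\ge2$, this set can be placed in $\Pi\cap O_0$, where it is nowhere dense. The homeomorphism types of the components of \eqref{eq:wild} determine $A$, and there are continuum many choices of $A$.
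\end{proof}

\begin{remark}
The ball $O_0$ can be arbitrarily small. So these negators can be made uniformly as close to $\Bat^\times$ as we wish. On every input they produce the same two rankings as $\Bat^\times$.
\end{remark}

The proof used two obstructions, wildness and knotting. For three outcomes there are no others.

\begin{theorem}\label{thm:three}
Let $n=3$. A crossed strong negator $\Neg$ is conjugate to $\Bat^\times$ if and only if $\Neg$ is tame and $\pi_1(X\setminus\Fix\Neg)$ is abelian.
\end{theorem}

\begin{proof}
The map $K$ is tame, and $X\setminus\Fix K$ is homotopy equivalent to a circle. Automorphisms send cells to cells, so both conditions are necessary.

Assume that they hold. The induction in the proof of Theorem~\ref{thm:criterion} gives a cell-preserving conjugacy $h$ from $\Neg$ to $K$ on the $2$-skeleton. Let $e$ be an invariant $3$-cell. On $\partial e$, the map $\Neg$ is conjugate to $K$, which is a half-turn with two fixed points. By tameness and Smith's theorem, $e\cap\Fix\Neg$ is a compact connected manifold with these two points as its boundary. It is therefore a locally flat arc.

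The quotient $e/\Neg$ is a $3$-manifold and can be triangulated with the image of this arc as a subcomplex \cite{Bing54}. Lifting the triangulation makes $\Neg|_e$ piecewise linear. Coning off $\partial e$ gives a piecewise linear involution of $S^3$ that fixes a circle. By Waldhausen's theorem \cite{Waldhausen}, it is equivalent to a rotation. The cell $e$ is the complement of the open star of a fixed point, so $\Neg|_e$ is linear.

The same induction now extends $h$ equivariantly over the $3$-skeleton and over the non-invariant $4$-cells. Extend it over the six invariant $4$-cells by coning, without requiring equivariance. After replacing $\Neg$ by $h\Neg h^{-1}$, we may assume that $\Neg=K$ outside the interiors of these six cells.

Let $e$ be one of them. The set $e\cap\Fix\Neg$ is a compact locally flat submanifold with boundary the circle $\partial e\cap\Fix K$. It is acyclic modulo $2$, so it is a disc. By Proposition~\ref{prop:retract}, the group $\pi_1(e\setminus\Fix\Neg)$ is abelian. It is therefore infinite cyclic and generated by a meridian.

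We pass to the quotient, as in \cite[Proposition 5.3]{HH}. The space $Q=e/\Neg$ is a compact $4$-manifold with boundary $S^3$. The fixed disc projects to a locally flat disc $D\subset Q$ with unknotted boundary. Let $\mu$ be a meridian of $D$. The double cover $e\setminus\Fix\Neg\to Q\setminus D$ corresponds to the infinite cyclic subgroup $\langle\mu^2\rangle$, which has index two and does not contain $\mu$. Hence $\pi_1(Q\setminus D)=\langle\mu\rangle\cong\Z$, and $Q$ is simply connected. By the transfer, $Q$ is rationally acyclic, and Poincar\'e duality then shows that it is contractible. Freedman's theorem \cite{Freedman} gives $Q\cong D^4$.

By \cite[Theorem 1.2]{CP}, two locally flat slice discs in $D^4$ for the same knot, whose complements have infinite cyclic fundamental group, are ambiently isotopic relative to the boundary. Thus $(Q,D)$ is homeomorphic to the standard pair $(D^4,D^2)$. This homeomorphism lifts to the double branched covers and conjugates $\Neg|_e$ to an orthogonal involution. So $\Neg$ is linear on every invariant cell, and Theorem~\ref{thm:criterion} applies.
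\end{proof}

The last result concerns symmetric conjugacy. The relabelling that reverses the outcomes carries $-e$ back to $e$ for suitable cells $e$. This creates obstructions even for real negators.

\begin{theorem}\label{thm:symmetric}
Fix $n$ and one of the three classes of strong negators: real, direct or crossed. Every symmetric negator in this class is conjugate to its model by a symmetric automorphism if and only if $\dim X\le2$. This means $n\le3$ for the real class and $n=2$ for the other two.
\end{theorem}

\begin{proof}
If $\dim X\le2$, then condition (ii) of Theorem~\ref{thm:criterion} holds automatically for $\Gamma=\Sym$. Assume $\dim X\ge3$. The crossed class is covered by Theorem~\ref{thm:knots}.

For the other two classes, let $e$ be the top-dimensional cell on which each component is non-increasing, and let $\sigma(i)=n+1-i$. Then $\sigma J$ preserves $e$. Its eigenspaces for $+1$ and $-1$ have dimensions
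\[
(k,c)=\Bigl(\Bigl\lfloor\frac n2\Bigr\rfloor,\Bigl\lfloor\frac{n-1}2\Bigr\rfloor\Bigr)
\]
in the real case, and twice these dimensions in the direct case. In the real case, $n=4$ gives $(2,1)$, $n=5$ gives $(2,2)$, and $n\ge6$ gives $k\ge3$ and $c\ge2$. In the direct case, $n=3$ gives $(2,2)$, and $n\ge4$ gives $k\ge4$ and $c\ge2$. So Proposition~\ref{prop:exotic} always provides an involution $\tau$.

Choose a ball $B'\subset\inter e$ centred at a fixed point of $\sigma J$. Define $T$ on $e$ by replacing $\sigma J$ in $B'$ with a rescaled copy of $\tau$. Since $e$ is convex, radial deformation retracts $\Fix T$ onto $B'\cap\Fix T$, and $e\setminus\Fix T$ onto $B'\setminus\Fix T$. Hence either $\Fix T$ is not simply connected, or a component of its complement has non-abelian fundamental group. Neither can happen for a linear involution. Proposition~\ref{prop:insert} gives a symmetric strong negator with model $J$ and $\sigma\Neg|_e=T$. This negator violates condition (ii) of Theorem~\ref{thm:criterion}.
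\end{proof}

\section{Conclusions}

For real probability distributions, continuity and double negation determine a negator up to conjugacy, and Batyrshin's formula plays the role of $t\mapsto1-t$. For hyperbolic-valued distributions of mass $1$, the same two assumptions force a negator either to keep the idempotent rankings in their components or to exchange them. The negators that exchange them are exactly the strong negators with non-uniform fixed points.

This exchange also accounts for the failure of uniqueness. A crossed negator maps some cells of positive dimension to themselves, and the order imposes no condition inside those cells. From three outcomes on, the cells have enough dimensions to carry knots, and there are continuum many conjugacy classes.

Two questions remain open here. For $n\ge4$, Theorem~\ref{thm:criterion} reduces the normal form to linearity on cells, but we have no global test like Theorem~\ref{thm:three}. For $n=3$, we do not know which knot groups occur for tame crossed negators.

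\end{document}
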